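# Full-Batch Gradient Descent Outperforms Every One-Pass Learner with Subquadratic Memory: A Polynomial Separation in Multi-Index Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples can gradient descent (GD) save by reading its data repeatedly? In Gaussian single-index models, the known savings either disappear when one-pass SGD changes its loss, or amount to a factor $\log d$ over one version of SGD. We show that in multi-index models the saving can be nearly a factor $d$, against every one-pass algorithm with subquadratic memory. We study a chain of $r$ hidden directions in $\mathbb R^d$, each of which gates the labels that reveal the next. Projected full-batch GD with weight decay recovers all directions from the optimal $O(rd)$ samples, in $O(r)$ steps. In contrast, for every small $\varepsilon>0$ there is a fixed gate such that, for $d^{\varepsilon}\le r\le d^{1-\varepsilon}$, every one-pass learner with $d^{2-\varepsilon}$ bits of memory needs $r^2d^{1-\varepsilon}$ samples to beat random guessing. This is tight up to the factor $d^{\varepsilon}$. The proof shows that, for directions the learner has not yet reached, its memory is worth no more than a short list of raw samples.

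## 1 Introduction

When training data are scarce, models are trained for several epochs, and one would like to know how much a repeated sample is worth [1]. For non-convex feature learning, Kovačević, Ji, Wu, Soltanolkotabi and Mondelli [2] recently found a benefit that needs a growing number of passes. They proved that full-batch GD learns a single-index model with a truncated quadratic link from $O(d)$ samples, whereas one-pass SGD needs order $d\log d$ [3].

That comparison has two limitations. The gap is logarithmic, and the lower bound concerns spherical SGD with a small step size. The authors note the difficulty of covering all batch sizes and step-size schedules, and they ask whether multi-index models allow a larger gain. We address both points:

1. *Can data reuse save GD a polynomial factor in samples, with isotropic Gaussian inputs and at constant accuracy?*
2. *Can the saving survive every change of loss, architecture and optimizer in the one-pass method?*

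We answer both questions positively, for one-pass methods with subquadratic memory, in the following *gated chain* model. The unit vector $\theta_0^\star$ is known, and $\theta_1^\star,\dots,\theta_r^\star\sim\mathcal N(0,I_d/d)$ are independent and hidden. A sample consists of a task $j\sim\mathrm{Unif}\{1,\dots,r\}$, independent inputs $u,v\sim\mathcal N(0,I_d)$, and a label $y\in\{\pm1\}$ with
$$
\mathbb E[y\mid j,u,v]=\rho\,h(\langle\theta^\star_{j-1},u\rangle)\,\sigma(\langle\theta^\star_j,v\rangle). \tag{1}
$$
The gate $h$, the activation $\sigma$ and the constant $\rho>0$ do not depend on $d$ or $r$. If $j$ is encoded by the quantile of one more Gaussian coordinate, (1) is a Gaussian multi-index model with a scalar label.

Task $j$ is easy for a learner that knows $\theta^\star_{j-1}$, and looks like noise to a learner that does not. A multi-pass method can return to a sample once it has learned the prerequisite. A one-pass method must decide what to keep before it can interpret the sample.

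### 1.1 Our contributions

- **Full-batch GD (Theorem 1).** Projected GD on the correlation loss with weight decay recovers every direction from $O(rd)$ samples in $O(r)$ steps. The student has the same form as the teacher, and all its weights are trained together.
- **All one-pass learners (Theorem 2).** If the gate has a large enough information exponent and $\rho$ is a small enough constant, a one-pass learner with $d^{2-\varepsilon}$ bits needs $r^2d^{1-\varepsilon}$ samples. Its computation is unrestricted, and the bound uses no hardness conjecture.

Taking $r\approx d^{1-2\varepsilon}$ gives a gap of order $d^{1-3\varepsilon}$, even against learners whose memory is polynomially larger than the student.

### 1.2 Related work

**Learning multi-index models.** Learning directions in sequence is the theme of the staircase literature [4]. For a fixed number of directions, Montanari and Wang [5] study Hessian thresholds along full-batch GD, and Zhang et al. [6] obtain nearly linear sample complexity by layer-wise training. Barzilai and Shamir [7] prove lower bounds for SGD with general predictors. Our model borrows its sequential structure from staircases, pointer chasing [8] and the zero-chain functions of optimization theory [9]. The wave that GD sends along the chain resembles spatial coupling [10].

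**Benefit of data reuse.** In ill-conditioned linear regression, several passes improve the rates of SGD [11]. In single-index models, using each batch twice can give polynomial savings [12, 13], but one-pass SGD obtains the same savings with a modified loss. The closest result to ours is the logarithmic separation of [2].

**Memory–sample trade-offs.** Raz [14] showed that learning parities in one pass requires quadratic memory or exponentially many samples. Large gaps between one pass and many are therefore known for general algorithms, which GD on specially engineered networks can simulate [15]. For noiseless Gaussian regression, subquadratic memory forces $\Omega(d\log(1/\alpha))$ samples at accuracy $\alpha$ [17], improving on [16]. This gap is bounded at constant accuracy.

Trade-offs for high-dimensional statistical problems appear in [18, 19, 20], and the last reaches nearly quadratic memory for one pass. Hardness for a single hidden direction does not by itself give hardness for a chain. Each gate is eventually learned, and the learner can then interpret whatever it stored earlier. To handle this we adapt the decomposition into fixed and dense coordinates from lifting theorems [21, 22], which is related to presampling in cryptography [23].

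## 2 Problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi$ for the standard normal density, and $\bar\theta_j=\theta_j^\star/\|\theta_j^\star\|$. Constants $C,c>0$ may depend on $h,\sigma,\rho,k,\varepsilon$, but not on $d,r,n$.

**Activations.** Fix an odd integer $k\ge3$ and a truncation level $K\geq1$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $P_k$ be the degree-$k$ orthogonal polynomial for the weight $\chi(z/K)\phi(z)$, with leading coefficient $1/\sqrt{k!}$. Set
$$
h(z)=\chi(z/K)P_k(z),\qquad \sigma(z)=\chi(z/K)\,z. \tag{2}
$$
These are truncated versions of the Hermite polynomials of degr$k$ and $1$. Both are odd, smooth and compactly supported, and
$$
\int z^ih(z)\phi(z)\,dz=0\qquad(0\le i<k). \tag{3}
$$

**Full-batch GD.** The student has weights $\theta=(\theta_1,\dots,\theta_r)$, and $\theta_0=\theta_0^\star$ is fixed. The empirical loss is
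$$
\widehat{\mathcal L}(\theta)=-\frac{r}{\rho n}\sum_{i=1}^n y_i\,h(\langle\theta_{j_i-1},u_i\rangle)\,\sigma(\langle\theta_{j_i},v_i\rangle)+\frac18\sum_{j=1}^r\|\theta_j\|^2,
$$
and $\mathcal L$ is its expectation given the teacher. With $\Pi(w)=w/\max\{1,\|w\|\}$, the iteration is
$$
\theta_j(t+1)=\Pi\big(\theta_j(t)-\eta\nabla_j\widehat{\mathcal L}(\theta(t))\big),\qquad j=1,\dots,r. \tag{4}
$$

**One-pass learners.** A one-pass learner with $S$ bits keeps a state in $\{0,1\}^S$. After each sample it replaces the state by an arbitrary measurable function of the state and the sample. Its output is a function of the final state. All these functions may depend on the time and on an independent random seed of any length.

This covers finite-precision SGD with any loss, architecture, step sizes, momentum, preconditioner or averaging, as long as its state fits in $S$ bits. It covers any batch size through gradient accumulation, and any replay buffer that fits in memory.

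## 3 $O(rd)$ samples suffice for full-batch gradient descent

**Theorem 1.** *Take the activations (2) with $K$ large enough in terms of $k$, and any $\rho>0$ with $\rho\|h\|_\infty\|\sigma\|_\infty\le1$. Let $r\le d$, $n\ge Crd$ and $\eta\in(0,1]$. Start (4) at zero, or at independent uniform unit vectors. With probability at least $1-Ce^{-cd}$,*
$$
\max_{1\le j\le r}\|\theta_j(t)-\bar\theta_j\|\le C\sqrt{\frac{rd}{n}}\qquad\text{for all }\ t\ge\frac C\eta\Big(r+\log\frac n{rd}\Big).
$$
*If every step instead uses a fresh batch of $n$ samples, the bound holds at each such $t$ with probability at least $1-Cte^{-cd}$.*

The sample size is optimal in order. The data carry at most $n$ bits about the teacher, and constant overlap with $r$ random directions requires $\Omega(rd)$ bits. The last sentence of the theorem shows that one-pass SGD succeeds with $O(r^2d)$ samples.

*Proof sketch.* Each block of the gradient depends on only three blocks of weights, so it concentrates uniformly with $O(d)$ samples per task. Weight decay removes the components orthogonal to the teacher. Up to small errors and the projection, the overlaps $m_j=\langle\theta_j,\bar\theta_j\rangle$ follow
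$$
m_j\leftarrow(1-\eta/4)m_j+\eta\big(m_{j-1}^k+k\,m_j^{k-1}m_{j+1}\big).
$$
No overlap becomes appreciably negative. Once $m_{j-1}$ is near $1$, the overlap $m_j$ follows within $O(1/\eta)$ steps. Appendix A gives the details. ∎

## 4 One pass requires nearly $r^2d$ samples

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and an integer $k\ge30/\varepsilon$. Let $h,\sigma$ be any odd, smooth, compactly supported functions such that (3) holds. There is $\rho_0(h,\sigma)>0$ such that the following holds for every fixed $\rho\in(0,\rho_0]$. Suppose that*
$$
d^{\varepsilon}\le r\le d^{1-\varepsilon},\qquad S\le d^{2-\varepsilon},\qquad n\le r^2d^{1-\varepsilon}.
$$
*Then, as $d\to\infty$, uniformly over one-pass learners with $S$ bits and $n$ samples:*

*(a) If the learner outputs unit vectors $\hat\theta_1,\dots,\hat\theta_r$, then with probability $1-o(1)$,*
$$
\max_{j>rd^{-\varepsilon/2}}|\langle\hat\theta_j,\theta_j^\star\rangle|\le3d^{-\varepsilon/6}.
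$$

*(b) If it outputs a classifier, that classifier labels a fresh sample correctly with probability at most $1/2+o(1)$.*

Weak recovery thus fails for all but a vanishing fraction of the directions. The activations (2) satisfy the hypotheses of both theorems, which gives the separation.

**Corollary 3.** *For every $\varepsilon\in(0,1/3)$ there are fixed $h,\sigma,\rho$ such that, with $r=\lfloor d^{1-2\varepsilon}\rfloor$, full-batch GD reaches any fixed accuracy from $O(d^{2-2\varepsilon})$ samples, while every one-pass learner with $d^{2-\varepsilon}$ bits needs $\Omega(d^{3-5\varepsilon})$ samples.*

Full-batch GD also reads $O(r^2d)$ samples in total, if repetitions are counted. So over polynomially many epochs, its repeated samples do the work of fresh samples given to the best one-pass learner, up to the factor $d^{\varepsilon}$.

*Proof sketch.* Cut the stream into segments with at most $b\approx d^{1-\varepsilon/3}$ samples of each task. We introduce a *front* that advances by about $\log_2d$ tasks per segment, and treat the directions behind it as known.

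One would like to replace the labels beyond the front by noise. This fails, because the learner can store a sample and check its label later. Recording all memory states in a communication transcript also fails, because the transcript can exceed $d^2$ bits.

We prove instead that the learner's state can be supplemented by a list of at most $b$ raw samples, after which it says almost nothing further about the directions beyond the front (Proposition 9). Each segment lengthens the list, and we must shorten it again. Since the state has only $S$ bits, we can keep fewer than $b$ samples and leave the others with a conditional law whose marginals all have controlled density (Lemma 8).

The main step shows that samples with such a law have an averaged likelihood close to $1$, so they can be dropped (Lemma 7). Its proof uses the log-concavity of the posterior given a short list, the decay of correlations along the chain, and $k$ integrations by parts (Lemma 6). The list does not grow from one segment to the next, and the errors add. Appendix B gives the details. ∎

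## 5 Concluding remarks

With isotropic Gaussian inputs, data reuse can save gradient descent a factor of nearly $d$ in samples, and no one-pass method with subquadratic memory can make up the difference. The saving comes from samples that become useful only after other features have been learned.

The model is constructed to isolate this effect. It uses a growing number of directions, a gate of high information exponent and a constant level of label noise. We do not claim a polynomial gap for a fixed number of directions. Three questions remain open: removing the factor $d^{\varepsilon}$, treating noiseless labels, and proving that a learner with $P$ passes needs $nP\gtrsim r^2d^{1-\varepsilon}$. Our argument uses the independence of each new segment from the past, so it does not cover several passes.

## A Proof of Theorem 1

Throughout, $\theta$ ranges over the product of unit balls. Put $m_j=\langle\theta_j,\bar\theta_j\rangle$, with $m_0=1$ and $m_{r+1}=0$. Let $\kappa=1/(100k)$ and $\zeta=\kappa/100$.

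### A.1 The population gradient

**Lemma 4.** *If $K$ is large enough and all norms $\|\theta_j^\star\|$ are close enough to $1$, in terms of $k$, then*
$$
-\nabla_j\mathcal L(\theta)=\alpha_j\bar\theta_j-(\tfrac14-\beta_j)\theta_j,
$$
*where $|\beta_j|\le\zeta$ and $|\alpha_j-m_{j-1}^k-k\,m_j^{k-1}m_{j+1}|\le\zeta$.*

*Proof.* For a function $g$, let $R_g(w,w^\star)=\mathbb E[g(\langle w,u\rangle)g(\langle w^\star,u\rangle)]$. Since $u$ and $v$ are independent,
$$
\mathcal L(\theta)=-\sum_{j=1}^rR_h(\theta_{j-1},\theta^\star_{j-1})R_\sigma(\theta_j,\theta_j^\star)+\frac18\sum_{j=1}^r\|\theta_j\|^2.
$$
Gaussian integration by parts gives
$$
\nabla_wR_g=\mathbb E[g'(\langle w,u\rangle)g'(\langle w^\star,u\rangle)]\,w^\star+\mathbb E[g''(\langle w,u\rangle)g(\langle w^\star,u\rangle)]\,w.
$$
Suppose first that $\|w^\star\|=1$ and that $g=\mathrm{He}_p/\sqrt{p!}$ is a normalized Hermite polynomial. Write $m=\langle w,w^\star\rangle$. For every polynomial $F$ we have $\mathbb E[F(u)\mathrm{He}_p(\langle w^\star,u\rangle)]=\mathbb E[\partial_{w^\star}^pF(u)]$. Hence $R_g=m^p$, and the two coefficients above equal $pm^{p-1}$ and $0$.

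As $K\to\infty$, the moments of $\chi(z/K)\phi(z)$ converge to the Gaussian moments. So $h$ and $\sigma$ converge to the normalized Hermite polynomials of degrees $k$ and $1$. The convergence is locally uniform, includes two derivatives, and holds under a common polynomial bound. The three expectations therefore converge uniformly over $\|w\|\le1$, $\|w^\star\|\le2$ and $d$. Their limits are polynomials in the Gram matrix of $(w,w^\star)$, so they are uniformly continuous in it. The product rule now gives the lemma. ∎

### A.2 Uniform concentration of the empirical gradient

**Lemma 5.** *Fix the teacher and let $n\ge Crd$. There is a constant $C_1\ge1$ such that, with probability at least $1-Cre^{-d}$,*
$$
\sup_\theta\max_j\|\nabla_j\widehat{\mathcal L}(\theta)-\nabla_j\mathcal L(\theta)\|\le\Delta:=C_1\sqrt{rd/n}.
$$

*Proof.* Let $n_j$ count the samples of task $j$. By the Chernoff bound, with probability at least $1-2re^{-d}$, all $j$ satisfy $|rn_j/n-1|\le C\sqrt{rd/n}\le1/2$. Condition on such a sequence of tasks, and note that $n_j\ge d$.

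Take either partial gradient of $y\,h(\langle a,u\rangle)\sigma(\langle a',v\rangle)$, and pair it with a vector $e$. This defines a function $G_p$ of the sample, where $p=(a,a',e)$ lies in a product of three unit balls. We have $G_0=0$. Also $\|G_p-G_{p'}\|_{\psi_1}\le C\|p-p'\|$, because the activations have bounded derivatives and a product of two Gaussians is sub-exponential.

Let $X_p$ be the centered average of $G_p$ over task $j$. Bernstein's inequality [24, Theorem 2.8.1] gives, with probability at least $1-2e^{-x}$,
$$
|X_p-X_{p'}|\le C\|p-p'\|\big(\sqrt{x/n_j}+x/n_j\big).
$$
For $l\ge0$, choose a $2^{-l}$-net $N_l$ with $\log|N_l|\le Cd(l+1)$, and let $N_{-1}=\{0\}$. Apply the inequality to each point of $N_l$ and its nearest point in $N_{l-1}$, with $x$ a large multiple of $d(l+1)$. By a union bound and continuity in $p$, with probability at least $1-e^{-d}$,
$$
\sup_p|X_p|\le C\sum_{l\ge0}2^{-l}(l+1)\sqrt{d/n_j}\le C\sqrt{rd/n}.
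$$
The data term of $\nabla_j\widehat{\mathcal L}$ consists of at most two such averages, from tasks $j$ and $j+1$. Their expectations are bounded, and their weights are $(1+O(\sqrt{rd/n}))/\rho$. A union bound over tasks finishes the proof. ∎

### A.3 Concluding the argument

With probability at least $1-Ce^{-cd}$, both lemmas apply and $m_j(0)\ge-\kappa$ for all $j$. Take $n/(rd)$ large enough that $\Delta\le\zeta$. The overlap after a gradient step, before projection, satisfies
$$
\tilde m_j\ge(1-\eta/4)m_j+\eta\big(m_{j-1}^k+k\,m_j^{k-1}m_{j+1}-3\zeta\big). \tag{5}
$$
The projection multiplies each block by a number in $(0,1]$.

**Overlaps stay above $-\kappa$.** Suppose that all $m_j\ge-\kappa$. Since $k\ge3$ is odd, $0\le m_j^{k-1}\le m_j^2$. Thus (5) gives
$$
\tilde m_j\ge(1-\eta/4)m_j-\eta k\kappa m_j^2-\eta(\kappa^k+3\zeta).
$$
The right side increases with $m_j\in[-1,1]$. At $m_j=-\kappa$ it equals $-\kappa+\eta(\kappa/4-k\kappa^3-\kappa^k-3\zeta)\ge-\kappa$. Projection preserves this bound, so it holds at all times.

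**Orthogonal components decay.** Let $p_j=\|\theta_j-m_j\bar\theta_j\|$. The two lemmas give $p_j(t+1)\le(1-\eta/5)p_j(t)+\eta\Delta$. Hence $p_j(t)\le6\Delta$ for all $t\ge t_0:=\lceil(5/\eta)\log(1/\Delta)\rceil$.

**Recovery propagates.** Let $t\ge t_0$ and suppose that $m_{j-1}(t)\ge1-6\Delta$. Then $m_{j-1}^k\ge0.99$, and (5) gives $\tilde m_j\ge m_j+\eta/2$. If the projection is active, the new block has norm $1$ and orthogonal component at most $6\Delta$. Its overlap then has absolute value at least $1-6\Delta$, and it is positive because it is at least $-\kappa$. In both cases,
$$
m_j(t+1)\ge\min\{m_j(t)+\eta/2,\ 1-6\Delta\}.
$$
By induction on $j$, we have $m_j(t)\ge1-6\Delta$ for all $t\ge t_0+j\lceil4/\eta\rceil$. At those times $\|\theta_j(t)-\bar\theta_j\|\le12\Delta$.

The data entered only through Lemma 5. For fresh batches, apply that lemma to each batch and take a union bound. ∎

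## B Proof of Theorem 2

Assume that $d$ is large, and set
$$
b=\lceil d^{1-\varepsilon/3}\rceil,\qquad \ell=\lceil\log_2d\rceil.
$$
Let $\vartheta_j=\sqrt d\,\theta_j^\star$, which we call *block* $j$. Let $\gamma$ be the standard Gaussian law of $\vartheta=(\vartheta_1,\dots,\vartheta_r)$. Let $Q$ be the law of $(u,v,y)$ when $y$ is an independent uniform sign.

Write $\bar u=u/\sqrt d$ and $\bar v=v/\sqrt d$. Given $\vartheta$, a sample $\xi=(u,v,y)$ of task $j$ has density
$$
L_\xi(\vartheta)=1+\rho y\,h(\langle\bar u,\vartheta_{j-1}\rangle)\,\sigma(\langle\bar v,\vartheta_j\rangle)
$$
with respect to $Q$. We say that $\bar u$ is *attached* to block $j-1$ and $\bar v$ to block $j$.

Choose $\rho_0$ so that two conditions hold for all $\rho\le\rho_0$. First, $L_\xi\in[1/2,3/2]$. Second, all first and second partial derivatives of $\psi_y(z,z')=\log(1+\rho y\,h(z)\sigma(z'))$ are at most $1/100$ in absolute value. The higher derivatives of $\psi_y$ are then bounded by constants.

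Given an index $f$, a value of $\vartheta_f$, and a list $\mathcal A$ of samples with tasks above $f$, define
$$
Z(\mathcal A)=\int\prod_{\xi\in\mathcal A}L_\xi\,d\gamma(\vartheta_{>f}),\qquad
d\mu_{\mathcal A}=\frac1{Z(\mathcal A)}\prod_{\xi\in\mathcal A}L_\xi\,d\gamma(\vartheta_{>f}).
$$
We use $+$ for concatenation of lists. We need three standard facts.

- **(F1)** If $\nabla^2W\succeq I/2$ and $\mu\propto e^{-W}$, every $a$-Lipschitz function $F$ satisfies $\mu(|F-\mathbb E_\mu F|>x)\le2e^{-x^2/(4a^2)}$. If $\nabla W$ is also Lipschitz, the diffusion $dX=-\nabla W(X)dt+\sqrt2\,dB$ converges in law to $\mu$ [25].
- **(F2)** A $p\times d$ standard Gaussian matrix has norm above $\sqrt p+\sqrt d+x$ with probability at most $2e^{-cx^2}$ [24, Corollary 7.3.3].
- **(F3)** $\mathbb P(\chi^2_p>2p+3x)\le e^{-x}$ [26, Lemma 1].

### B.1 The effect of one sample

**Lemma 6.** *For $j>f$, let $A_j$ be the matrix whose rows are the vectors of $\mathcal A$ attached to block $j$. Suppose that each $A_j$ has at most $d$ rows and norm at most $3$. Let $\xi=(u,v,y)$ be a sample of task $j+1$, where $j\ge f+\ell$, and put*
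$$
s=\big|\|\bar u\|^2-1\big|+\|A_j\bar u\|^2.
$$
*Then $Z(\mathcal A+\xi)/Z(\mathcal A)$ lies in $[1/2,3/2]$ and differs from $1$ by at most $Cs^{k/2}$.*

*Proof.* The ratio equals $\mathbb E_\mu L_\xi$, where $\mu=\mu_{\mathcal A}$. This gives the first claim, and lets us assume $s\le1/2$.

Split the log-likelihood of $\mathcal A$ as $V_0+V$, where $V_0$ collects the samples of task $f+1$. Then $V_0$ depends only on $\vartheta_{f+1}$, and $\|\nabla V_0\|\le\sqrt d$. Since $h$ and $\sigma$ are odd, $V$ is an even function of $\vartheta_{>f}$. So the measure $\mu'\propto e^V\gamma$ is symmetric about the origin.

**Step 1: log-concavity.** The Hessians of $V$ and $V+V_0$ are block tridiagonal. Each block has the form $B^\top DB'$. Here $B$ and $B'$ consist of rows of the matrices $A_i$, and $D$ is diagonal with entries at most $1/100$ in absolute value. Each block therefore has norm at most $1/10$, and each Hessian has norm at most $3/10$. Thus (F1) applies to $\mu$ and $\mu'$.

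**Step 2: coupling.** Run the diffusions $X$ and $X'$ for $\mu$ and $\mu'$ from the origin, with the same Brownian motion. Let $\delta_i=\|X_i-X_i'\|$, with $\delta_f=\delta_{r+1}=0$. For almost every time,
$$
\dot\delta_i\le-\delta_i+\tfrac1{10}(\delta_{i-1}+\delta_i+\delta_{i+1})+\sqrt d\,\mathbf 1\{i=f+1\}.
$$
The sum $Y=\sum_{i>f}2^{i-f-1}\delta_i$ then satisfies $\dot Y\le-Y/2+\sqrt d$, so $Y\le2\sqrt d$ at all times. A subsequential limit in law gives a coupling of $\vartheta\sim\mu$ and $\vartheta'\sim\mu'$ with
$$
\|\vartheta_i-\vartheta_i'\|\le2^{f+2-i}\sqrt d\le1\qquad\text{for all }i\ge f+\ell-1. \tag{6}
$$

**Step 3: derivatives along $\bar u$.** Let $\partial$ denote differentiation in block $j$ along $\bar u/\|\bar u\|^2$. Each sample depends on block $j$ through at most one row $a$ of $A_j$. Hence $\partial^pV$ is a sum over these rows of $\langle a,\bar u\rangle^p/\|\bar u\|^{2p}$ times a $p$-th partial derivative of $\psi_{\pm1}$. It follows that
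$$
|\partial^pV|\le Cs^{p/2}\qquad(2\le p\le k). \tag{7}
$$
For $p=1$, Cauchy–Schwarz and the bounds $\|A_i\|\le3$ give, for any two points,
$$
|\partial V(\vartheta)-\partial V(\vartheta')|\le C\sqrt s\sum_{i=j-1}^{j+1}\|\vartheta_i-\vartheta_i'\|.
$$
The function $\partial V$ is odd, so it has mean zero under $\mu'$. By (F1), $\mathbb E_{\mu'}|\partial V|^k\le Cs^{k/2}$. The last display and (6) transfer this bound to $\mu$:
$$
\mathbb E_\mu|\partial V|^k\le Cs^{k/2}. \tag{8}
$$

**Step 4: integration by parts.** Let $z=\langle\bar u,\vartheta_j\rangle$. Let $\mathcal F$ be generated by the other blocks and by the component of $\vartheta_j$ orthogonal to $\bar u$. Under $\mu$, the density of $z$ given $\mathcal F$ is proportional to $\phi(z)e^{U(z)}$, where
$$
U=V+\tfrac12\big(1-\|\bar u\|^{-2}\big)z^2.
$$
By (3), the $k$-fold antiderivative $\Psi$ of $h\phi$, started at $-\infty$, has compact support. In particular $|\Psi|\le C\phi$. Integrating by parts $k$ times gives
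$$
\int h\phi\,e^U\,dz=(-1)^k\int\Psi\,(e^U)^{(k)}\,dz.
$$
The function $e^{-U}(e^U)^{(k)}$ is a fixed linear combination of products of derivatives of $U$, each product having total order $k$. On the support of $\Psi$, (7) therefore gives
$$
\big|e^{-U}(e^U)^{(k)}\big|\le C\sum_{p=1}^k|U^{(p)}|^{k/p}\le C\big(|\partial V|^k+s^{k/2}\big).
$$
Hence $|\mathbb E_\mu[h(z)\mid\mathcal F]|\le C\,\mathbb E_\mu[|\partial V|^k\mid\mathcal F]+Cs^{k/2}$. The factor $\sigma(\langle\bar v,\vartheta_{j+1}\rangle)$ is bounded and $\mathcal F$-measurable. By (8), $|\mathbb E_\mu L_\xi-1|\le Cs^{k/2}$. ∎

### B.2 Dense families of samples can be dropped

Call a list *regular* if its vectors $\bar u,\bar v$, taken together, satisfy two conditions:

- their Gram matrix differs from the identity by at most $\delta_0:=(\log d)/\sqrt d$ in each entry;
- every set of at most $3b$ of them forms a matrix of norm at most $2$.

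Sublists of a regular list are regular. A data set with at most $d^3$ samples is regular with probability at least $1-d^{-10}$. Indeed, by Bernstein's inequality each Gram entry fails with probability at most $2e^{-c\log^2d}$. For the second condition, apply (F2) with $x=\sqrt d/2$ to each of the at most $(2d^3+1)^{3b}=e^{o(d)}$ sets.

Let $D$ be a set of sample indices with assigned tasks. A probability law $\nu$ of $\xi_D=(\xi_i)_{i\in D}$ is *dense* if, for every $T\subseteq D$, its marginal on $T$ is at most $e^{b|T|}Q^{T}$.

**Lemma 7.** *Let $\nu$ be dense, where $|D|\le d^{2-\varepsilon}$ and all tasks in $D$ exceed $f+\ell$. Suppose that, $\nu$-almost surely, $\mathcal A+\xi_D$ is regular and has at most $3b$ vectors attached to each block. Then the function*
$$
g(\vartheta)=\int\prod_{i\in D}L_{\xi_i}(\vartheta)\,d\nu(\xi_D)
$$
*satisfies $\mathbb E_{\mu_{\mathcal A}}|g-1|\le d^{-3/2}$.*

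*Proof.* For independent $\xi_D,\xi_D'\sim\nu$, Fubini's theorem gives
$$
\mathbb E_{\mu_{\mathcal A}}g=\mathbb E\,\frac{Z(\mathcal A+\xi_D)}{Z(\mathcal A)},\qquad
\mathbb E_{\mu_{\mathcal A}}g^2=\mathbb E\,\frac{Z(\mathcal A+\xi_D+\xi_D')}{Z(\mathcal A)}.
$$
We add the samples one at a time. Every intermediate list has matrices $A_j$ with at most $6b\le d$ rows and norm at most $\sqrt8$, so Lemma 6 applies. With $C$ the constant of that lemma, put
$$
s_*=\delta_0+3b\delta_0^2+48b/d=d^{-\varepsilon/3+o(1)},\qquad a_*=Cs_*^{k/2}\le d^{-5+o(1)}.
$$
For the first moment, regularity gives $s\le s_*$ at each addition. Hence $\mathbb E_{\mu_{\mathcal A}}g\ge1-|D|a_*$.

For the second moment we must also control inner products between the two copies. Let $A_j'$ have as rows the vectors of $\xi_D'$ attached to block $j$. Call a sample $\xi_i$ of task $j+1$ *aligned* if $\|A_j'\bar u_i\|^2>48b/d$. Let $N_1$ count the aligned samples in $\xi_D$, and define $N_2$ by exchanging the copies. A sample that is not aligned has $s\le s_*$ when it is added. Therefore
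$$
\mathbb E_{\mu_{\mathcal A}}g^2\le(1+a_*)^{2|D|}\,\mathbb E\,(3/2)^{N_1+N_2}.
$$

Fix $\xi_D'$. Each $A_j'$ has rank at most $3b$ and norm at most $2$. Under $Q^D$ the alignment events are independent, and by (F3) each has probability at most $\mathbb P(\chi^2_{3b}>12b)\le e^{-2b}$. Since $\nu$ is dense, all samples in a set $T$ are aligned with $\nu$-probability at most $e^{-b|T|}$. Thus
$$
\mathbb E\,(9/4)^{N_1}=\sum_{T\subseteq D}(5/4)^{|T|}\,\mathbb P(\text{all of }T\text{ aligned})\le(1+2e^{-b})^{|D|}.
$$
The same bound holds for $N_2$, and by Cauchy–Schwarz for $\mathbb E\,(3/2)^{N_1+N_2}$. Combining the two moments gives
$$
\mathbb E_{\mu_{\mathcal A}}(g-1)^2\le C|D|(a_*+e^{-b})\le d^{-3}.\qquad\blacksquare
$$

### B.3 Choosing the samples to keep

The next lemma is a version, for continuous spaces, of the density-restoring partition in [21, 22]. Let $F$ be a finite index set. For a function $q$ of $\xi_F$ and a set $T\subseteq F$, let $q^{T}(\xi_T)$ be the result of integrating out the other coordinates under $Q$.

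**Lemma 8.** *Let $q$ be measurable with values in $[0,1]$. There is a measurable map $\mathsf J$ that assigns to each $\xi_F$ either a set $J\subseteq F$ with $|J|<b$, or the symbol $\bot$. The pieces $q_J=q\,\mathbf 1\{\mathsf J=J\}$ satisfy*
$$
\int q_\bot\,dQ^F\le e^{-b^2},\qquad q_J^{J\cup T}\le e^{b|T|}q_J^{J}\quad\text{for all }T\subseteq F\setminus J.
$$
*If $q$ depends measurably on a parameter, so does $\mathsf J$.*

*Proof.* Process the subsets $J\subseteq F$ in order of decreasing size. At each step, let $\tilde q$ be $q$ restricted to the points not yet assigned. Assign $J$ to every unassigned point at which $\tilde q^{J}(\xi_J)>e^{b|J|-b^2}$. Since $q\le1$, this requires $|J|<b$.

After this step, $\tilde q^J\le e^{b|J|-b^2}$ everywhere, and later steps preserve the bound. When $J$ is processed, its strict supersets have already been processed. So for nonempty $T$,
$$
q_J^{J\cup T}\le e^{b|T|}e^{b|J|-b^2}.
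$$
If $\xi_J$ passed the test, then $q_J^J(\xi_J)>e^{b|J|-b^2}$. Otherwise $q_J^{J\cup T}$ vanishes. This proves the second inequality.

Assign $\bot$ to the points that remain after the last step, $J=\emptyset$. The bound for that step is the first inequality. The construction uses finitely many integrations and comparisons, so it is measurable. ∎

### B.4 Memory is worth a short list of samples

Cut the stream into $R$ consecutive segments of length $\lfloor rb/2\rfloor$, the last possibly shorter. By the Chernoff bound, with probability $1-o(1)$ no segment contains more than $b$ samples of one task. Fix such a sequence of tasks, and fix the learner's seed. Both are independent of $\vartheta$, and all bounds below are uniform in them.

Let $M_t$ be the state after segment $t$, and let $f_t=t\ell$ be the front. Since $R\le1+3rd^{-2\varepsilon/3}$ and $r\ge d^{\varepsilon}$,
$$
R\le d,\qquad f_R+\ell\le rd^{-\varepsilon/2}. \tag{9}
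$$

A set $I$ is *admissible at time $t$* if it consists of at most $b$ indices from the first $t$ segments, all with tasks above $f_t$. Write $L_I=\prod_{i\in I}L_{\xi_i}(\vartheta)$. We consider measures on tuples $(\vartheta,M,I,\xi_I)$. Densities are taken with respect to $\gamma$ for $\vartheta$, counting measure for $(M,I)$, and $Q^I$ for $\xi_I$. We write $\|\cdot\|_1$ for the $L^1$ distance between densities.

A measure is *simple at time $t$* if it is supported on admissible sets and has density $\tilde p\,L_I$, where $\tilde p\in[0,1]$ does not depend on $\vartheta_{>f_t}$. Under such a measure, the law of $\vartheta_{>f_t}$ given everything else is $\mu_{\xi_I}$, whatever the value of $M$.

**Proposition 9.** *For each $t\le R$ there is an admissible set $I_t$, determined by $\vartheta$ and the first $t$ segments, with the following property. The law $P_t$ of $(\vartheta,M_t,I_t,\xi_{I_t})$ satisfies*
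$$
\|P_t-\tilde P_t\|_1\le5t\,d^{-3/2}
$$
*for some finite measure $\tilde P_t$ that is simple at time $t$.*

*Proof.* For $t=0$, take $I_0=\emptyset$ and $\tilde P_0=P_0$. Suppose the claim holds at time $t-1$, and write $f=f_{t-1}$. We call $P_{t-1}$ the true measure and $\tilde P_{t-1}$ the approximating measure. By (9), the latter has mass at most $2$. We transform both and track the increase in their distance.

**Step 1: read the segment.** Let $B$ be the index set of segment $t$. In both measures, draw $\xi_B$ from the model given $\vartheta$, and append the new state $M'$, which is a function of $(M,\xi_B)$. For the true measure this gives the correct joint law, because $\xi_B$ is independent of the past given $\vartheta$. The distance does not increase.

Now restrict the approximating measure to the event that $\xi_{I\cup B}$ is regular. The distance on that event is unchanged, and the distance on its complement becomes the true probability of the complement. So the cost is at most $d^{-10}$.

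**Step 2: choose the new list.** Split $I\cup B$ into the set $E$ of indices with task at most $f+\ell$ and the set $F$ of the others. Then $|F|\le(r+1)b\le d^{2-\varepsilon}$. Also, $I\cup B$ has at most $3b$ vectors attached to each block: at most $2b$ from $B$ and $b$ from $I$.

Put $\omega=(\vartheta_{\le f},M,M',I,\xi_E)$. The approximating measure has density $q(\xi_F)L_EL_F$. Here $q$ is $\tilde p$ times the indicators that the list is regular and that the new state is $M'$. The function $q$ takes values in $[0,1]$. It depends on $\omega$ but not on $\vartheta_{>f}$.

Apply Lemma 8 for each $\omega$. Define $I_t=\mathsf J(\xi_F)$, with $I_t=\emptyset$ when $\mathsf J=\bot$. This set is admissible at time $t$.

Delete the part $\{\mathsf J=\bot\}$ from the approximating measure. There are at most $4^S(n+1)^b$ triples $(M,M',I)$. Moreover $L_F\le2^{|F|}$ and $\int L_E\,dQ^E=1$. The deleted mass is therefore at most
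$$
4^S(n+1)^b\,2^{(r+1)b}\,e^{-b^2}\le e^{-b^2/2},
$$
since $S=o(b^2)$ and $r+\log n=o(b)$.

**Step 3: drop the other samples beyond the front.** In both measures, record the new index set $J$ and forget $\xi_D$, where $D=F\setminus J$. This does not increase the distance. The approximating density becomes
$$
q_J^J(\xi_J)\,L_EL_J\,g(\vartheta),\qquad g=\int L_D\,d\nu,\qquad d\nu=\frac{q_J(\xi_J,\xi_D)}{q_J^J(\xi_J)}\,dQ^D,
$$
where we only consider points with $q_J^J>0$.

Fix $(\omega,J,\xi_J)$. By Lemma 8, $\nu$ is dense, and it does not depend on $\vartheta_{>f}$. Without the factor $g$, the measure on $\vartheta_{>f}$ is $a\,\mu_{\mathcal A}$ for some $a>0$, where $\mathcal A$ lists the samples of $E\cup J$ with tasks above $f$. The list $\mathcal A+\xi_D$ is regular $\nu$-almost surely, so Lemma 7 applies.

Replacing $g$ by $1$ therefore changes this measure by at most $a\,d^{-3/2}$, while its mass before the replacement is at least $a/2$. Integrating over $(\omega,J,\xi_J)$, the total cost is at most $2d^{-3/2}$ times the approximating mass. This is at most $4d^{-3/2}$.

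**Step 4: advance the front.** In both measures, forget $(M,I,\xi_E)$. The true measure becomes $P_t$. The approximating density becomes $p'L_J$, where
$$
p'=\sum_{M,I}\int q_J^J(\xi_J)\,L_E\,dQ^E
$$
and the sum runs over those $I$ for which $J\subseteq F$. All tasks in $E$ are at most $f_t$, so $p'$ does not depend on $\vartheta_{>f_t}$.

The true density is $p\,L_J$, where $p=\mathbb P(M_t=M',\,I_t=J\mid\vartheta,\xi_J)\le1$. Replacing $p'$ by $\min\{p',1\}$ therefore cannot increase the distance. The resulting measure $\tilde P_t$ is simple at time $t$. The total increase is at most $d^{-10}+e^{-b^2/2}+4d^{-3/2}\le5d^{-3/2}$. ∎

### B.5 Concluding the argument

By Proposition 9 and (9), $\|P_R-\tilde P_R\|_1\le5d^{-1/2}$. It suffices to prove both claims under $\tilde P_R$. Under that measure, condition on $(\vartheta_{\le f_R},M,I,\xi_I)$. The learner's output is then fixed, and $\vartheta_{>f_R}$ has law $\mu_{\xi_I}$.

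**(a)** Since $|I|\le b$ and each likelihood factor lies in $[1/2,3/2]$, the density of $\mu_{\xi_I}$ with respect to $\gamma$ is at most $3^b$. The Gaussian tail bound gives
$$
\mu_{\xi_I}\Big(\max_{j>f_R}|\langle\hat\theta_j,\vartheta_j\rangle|>2\sqrt b\Big)\le2r\,3^be^{-2b}=o(1).
$$
The claim follows from (9) and $2\sqrt{b/d}\le3d^{-\varepsilon/6}$.

**(b)** Append an independent test input $(j,u,v)$ to both measures. Under the true measure, with probability $1-o(1)$, we have $j>f_R+\ell$, and the list $\xi_I$ together with the test input is regular. The same then holds under the approximating measure, outside a set of mass $o(1)$.

On this event, Lemma 6 bounds the conditional mean of the test label:
$$
\Big|\mathbb E_{\mu_{\xi_I}}\big[\rho\,h(\langle\bar u,\vartheta_{j-1}\rangle)\,\sigma(\langle\bar v,\vartheta_j\rangle)\big]\Big|\le Cs_*^{k/2}=o(1).
$$
Every prediction $\hat y\in\{\pm1\}$ computed from $M$ and $(j,u,v)$ thus satisfies $\mathbb E[\hat y\,y]=o(1)$. Its accuracy is $1/2+o(1)$. ∎
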